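# Learning the Loss of the Lasso: A Sharp Oracle Inequality for Gaussian Designs and Arbitrary Error Distributions

Claude

*Autonomous unpublished manuscript*

The LAD-lasso and its Huber extension raise the question of which loss a lasso should use. This article answers it for linear models with Gaussian predictors and iid errors independent of the predictors. The penalty is taken from a prespecified list of norms that satisfy a mild scaling condition. The benchmark is the smallest prediction error attained on $n$ observations by any convex, permutation-invariant loss and any penalty level, both chosen with knowledge of the data and the true coefficients. We construct a procedure that solves polynomially many convex programs and uses $(1+o(1))n$ observations. With high probability, its error is at most $1+o(1)$ times the larger of the benchmark and an explicit remainder. The bound is uniform over all error distributions, with no moment, density, or symmetry condition. For the weighted lasso, we also identify the optimal error when the nonzero coefficients are large and the effective dimension exceeds a power of $\log(np)$.

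KEY WORDS: Adaptive estimation; Huber criterion; LAD-lasso; Oracle inequality; Rank regression.

## 1. INTRODUCTION

The distribution of regression errors is seldom known, yet it determines which loss should be minimized. To protect the lasso (Tibshirani 1996) against heavy tails, Wang, Li, and Jiang (2007) replaced its squared loss by the least absolute deviation (LAD) and proved an oracle property in fixed dimension. They noted that Huber's criterion should do better still, and asked how its transitional point could be chosen automatically within the lasso. Behind this lies a wider question: can a lasso that knows nothing about the errors be as accurate as one that is handed the best convex loss?

For a fixed, smooth error density, much is known. Adaptive estimation in fixed dimension is classical (Bickel 1982). Penalized versions of composite losses, Huber losses, and rank losses have been studied (Zou and Yuan 2008; Bradic, Fan, and Wang 2011; Lambert-Lacroix and Zwald 2011; Wang, Peng, Bradic, Li, and Wu 2020), and Loh (2021) tuned the Huber lasso to the optimal rate. Feng, Kao, Xu, and Samworth (2024) identified the best convex loss and estimated it by score matching. Their result is asymptotic, for fixed dimension and no penalty.

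When the dimension $p$ is proportional to $n$, the best loss depends on $p/n$. Bean, Bickel, El Karoui, and Yu (2013) derived it for known log-concave errors, and Thrampoulidis, Abbasi, and Hassibi (2018) computed the limiting error for a given loss and penalty. Bellec and Shen (2022) gave a tuning criterion for smooth losses and strongly convex penalties. Bellec and Koriyama (2025) tuned the transitional point over a fixed interval with leading constant one, for unpenalized estimators and errors having a smooth component.

Guarantees that hold uniformly over a class of nonregular error laws are more recent. Following Kao, Xu, and Zhang (2024), Compton and Schramm (2026) showed that unpenalized $L_q$ regression with data-driven $q$ is optimal among all estimators for symmetric log-concave errors. Their upper bound allows sub-Gaussian designs, but it loses a polylogarithmic factor in sample size.

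This article gives a procedure that competes with all convex, permutation-invariant losses and all penalty levels, loses only a factor $1+o(1)$ in sample size and error, and does so uniformly over all error distributions. The design must be Gaussian, but its covariance is unknown. The penalty norms are prespecified and subject to a mild scaling condition. Neither sparsity nor a limit for $p/n$ is required. Apart from a very small multiple of the signal size, the remainder is at most the optimal error for about $\sqrt p$ parameters, up to logarithmic factors in that number. Some remainder is unavoidable.

Section 2 describes the procedure and states its properties. Section 3 evaluates the bound for several error distributions, and Section 4 discusses limitations. The proofs are in the Appendixes.

## 2. SHRINKAGE WITH AN ESTIMATED LOSS

### 2.1 Convex Losses and the Rank-Lasso

The data follow the model

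$$y_i=\mathbf x_i'\beta+\epsilon_i,\qquad \mathbf x_i\in\mathbb R^p,\quad \operatorname{cov}(\mathbf x_i)=\Sigma .$$

Write $\|b\|_\Sigma=(b'\Sigma b)^{1/2}$. The error of an estimate $b$ is $R(b)=\|b-\beta\|_\Sigma$.

A *penalty* is a norm $G$ on a subspace $V_G\subset\mathbb R^p$. The main example is the weighted lasso penalty $\sum_j\tau_j|b_j|$, with $\tau_j>0$, on a chosen set of variables. A list $\mathcal G$ of $M$ penalties is fixed in advance. We do not require $\beta\in V_G$.

Let $(X,y)$ denote the first $n$ observations. Let $\mathcal B_G$ be the set of all $b$ that minimize

$$\ell(y-Xb)+\lambda G(b)\quad\text{over }V_G \tag{1}$$

for some $\lambda\ge0$ and some convex, permutation-invariant $\ell:\mathbb R^n\to\mathbb R$. When $\lambda=0$, we require that $y-Xb$ not minimize $\ell$ over $\mathbb R^n$, since otherwise $\ell\equiv0$ would admit every $b$.

For the given relative weights, $\mathcal B_G$ contains the lasso, the LAD-lasso, and the Huber lasso at every transitional point and every $\lambda>0$. It also contains the quantile and $L_q$ versions. Its best element is our benchmark.

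Let $e^\uparrow$ denote the increasing rearrangement of a vector $e$. A *score* is a nondecreasing unit vector $a$, not necessarily centered. The dispersion of Jaeckel (1972) is

$$D_a(e)=a'e^\uparrow=\max_{\pi}\sum_j a_je_{\pi(j)},$$

where $\pi$ runs over permutations. It is convex and 1-Lipschitz. Our procedure fits only *rank-lasso* criteria,

$$D_a(y-Xb)+\lambda G(b),\qquad b\in V_G. \tag{2}$$

For a weighted lasso penalty, (2) is a linear program of polynomial size.

### 2.2 Estimation of the Score and the Tuning Parameter

The procedure has one accuracy parameter $L$; a typical choice is $L=\log^2(npM)$. Put

$$\delta=L^{-1/2},\qquad n_1=n+\lceil\delta n\rceil,\qquad m=\lfloor n/L^4\rfloor,\qquad N=\lfloor\sqrt m/L^2\rfloor .$$

The first $n_1$ observations form the training sample. Further observations form $2\lceil2L^3\rceil$ folds of size $m$. For large $L$ and $n\ge L^{16}$, the total is at most $(1+2\delta)n$.

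Let $u_k=\sin^2(\pi k/2N)$, and define the *blocks* $I_k=(u_{k-1},u_k]$ for $1\le k\le N$. For $\eta\in[0,\infty)^N$, let $A_\eta$ be the continuous function on $[0,1]$ that has mean zero and rises linearly by $\eta_k$ on $I_k$. Norms of functions are those of $L^2(0,1)$. Let $\Pi$ be the Euclidean projection onto nondecreasing vectors.

Starting from the estimate $0$, perform $\lceil2L^3\rceil$ rounds of the following steps.

*Step 1 (Scores).* Compute the residuals $e$ of the current estimate on a new fold, and put
$$\Delta_k=e^\uparrow_{\lceil mu_k\rceil}-e^\uparrow_{\lceil mu_{k-1}\rceil},\qquad 2\le k\le N-1 .$$
If some $\Delta_k=0$, produce no scores. Otherwise, take each $\theta=2^i\min_k\Delta_k$ with $0\le i\le2L$ and each $s=\theta(1+1/L)^j$ with $|j|\le2L^2$. With $\eta_1=\eta_N=0$, solve

$$\max_\eta\ \sum_{k=2}^{N-1}\frac{\eta_k|I_k|}{\Delta_k}\quad\text{subject to}\quad 0\le\eta_k\le\Delta_k\mathbf 1(\Delta_k\le\theta),\quad \|A_\eta\|\le s. \tag{3}$$

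Evaluate $A_\eta+(s^2-\|A_\eta\|^2)^{1/2}$ at $1/n_1,2/n_1,\dots,1$, and normalize the resulting vector to a score.

*Step 2 (Fits).* For each of these scores, each $G\in\mathcal G$, and each $\lambda=(1+1/n)^i$ with $|i|\le8nL$, compute a minimizer of (2) on the training sample, if one exists. These fits, the current estimate, and $0$ are the *candidates*.

*Step 3 (Validation).* Let $e_b$ be the residuals of candidate $b$ on another new fold, and put $T(b,\tilde b)=\|\Pi(e_b^\uparrow-e_{\tilde b}^\uparrow)\|$. Say that $b$ *beats* $\tilde b$ if $T(b,\tilde b)\le T(\tilde b,b)$. The new estimate is a candidate that beats the largest number of candidates.

The final estimate is $\hat\beta$. It requires $O(MnL^7)$ convex programs.

In (3), the ratio $|I_k|/\Delta_k$ estimates the residual density. The program therefore maximizes an estimate of $\mathrm E\psi'$ subject to a bound on $\mathrm E\psi^2$, as in score matching. The upper bounds on $\eta_k$ account for the part of the residual that a high-dimensional fit absorbs.

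### 2.3 Theoretical Properties

All results use the following assumptions.

*Assumption A.* The $\mathbf x_i$ are iid $N(0,\Sigma)$ with $\Sigma$ positive definite. The $\epsilon_i$ are iid from an arbitrary distribution $F$ and are independent of the $\mathbf x_i$.

*Assumption B.* For a sufficiently large absolute constant $L_0$, we have $L\ge\max\{L_0,\log(npM)\}$ and $n\ge L^{16}$. Every $G\in\mathcal G$ satisfies $e^{-L}\|b\|_\Sigma\le G(b)\le e^L\|b\|_\Sigma$ on $V_G$.

With $L=\log^2(npM)$, the last condition allows weights and eigenvalues that are polynomially large or small.

Let $Z\sim N(0,1)$ be independent of $\epsilon\sim F$. For $r>0$, let $f_r$ and $q_r$ be the density and quantile function of $\epsilon+rZ$. For nondecreasing $A\in L^2(0,1)$, define

$$J_r(u)=rf_r(q_r(u)),\qquad \gamma_r(A)=\int J_r\,dA,\qquad \alpha(r)=\sup_{\|A\|\le1}\gamma_r(A).$$

Then $\alpha(r)$ is the largest correlation between $Z$ and a nondecreasing function of $\epsilon+rZ$. Equivalently, $\alpha(r)^2/r^2$ is the antitonic information of $f_r$ in the sense of Feng et al. (2024). Appendix A shows that $J_r$ and $\alpha(r)$ are nondecreasing in $r$. Put

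$$r_F(x)=\inf\{r>0:\alpha(r)^2\ge x\}\in[0,\infty].$$

The geometry of a penalty enters through a local Gaussian width, as in Chatterjee (2014). With $\xi\sim N(0,I_p)$, let

$$K(r,t)=\{b\in V_G:R(b)\le r,\ G(b)\le t\},\qquad \omega(r,t)=\mathrm E\max_{b\in K(r,t)}\xi'\Sigma^{1/2}(b-\beta).$$

On the set where $K(r,t)$ is nonempty, $\omega$ is concave, nondecreasing in each argument, and lies in $[0,r\sqrt p]$. Elsewhere set $\omega=0$.

For a sample of size $\nu$ with error vector $\epsilon$, and a score $a\in\mathbb R^\nu$, define

$$\Gamma_a(r)=\nu\sum_{j<\nu}(a_{j+1}-a_j)J_r(j/\nu),\qquad Q_a(r)=D_a(\epsilon)+\int_0^r\Gamma_a(\rho)\,d\rho .$$

If $\tilde a(u)=a_{\lceil\nu u\rceil}$, then $\Gamma_a(r)=\nu\gamma_r(\tilde a)\le\sqrt\nu\,\alpha(r)$.

**Lemma 1 (Comparison for all scores).** Let $(X,y)$ be a sample of size $\nu\in\{m,n,n_1\}$, and fix $r>0$.

(a) Let $g\sim N(0,I_\nu)$ be independent of $\epsilon$. With probability at least $1-e^{-10L}$, all scores satisfy $|D_a(\epsilon+rg)-Q_a(r)|\le CL^{3/2}r\le L^2r$, where $C$ is absolute.

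(b) Let $\nu\in\{n,n_1\}$. With probability at least $1-e^{-5L}$, the following hold for all $G\in\mathcal G$. For every unit vector $w$ and every nonempty $K(r,t)$,

$$\min_{b\in K(r,t)}w'(y-Xb)\le Q_{w^\uparrow}(r)-\omega(r,t)+L^2r. \tag{4}$$

For every score $a$ and every $b\in V_G$ with $R(b)\le r$,

$$D_a(y-Xb)\ge Q_a(\rho)-\omega(\rho,G(b))-L^2r, \tag{5}$$

where $\rho$ is the least multiple of $r/n$ with $\rho\ge R(b)$.

Appendix A contains the proof. For a single loss, bounds similar to (5) were obtained by Zhou, Koehler, Sur, Sutherland, and Srebro (2022). Uniformity in the score lets us reuse the training sample and also control a loss chosen with hindsight.

**Lemma 2 (Validation).** With probability at least $1-e^{-2L}$, in every round the new estimate has error at most $(1-L^{-3})^{-2}\max\{R_{\min},r_F(L^{16}/n)\}$, where $R_{\min}$ is the least error of a candidate.

Appendix B contains the proof. To describe the progress made in a round, we need two kinds of *target*. For $b\in\mathcal B_G$, put

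$$\bar r_G(b)=\sup\{r>0:\ n\alpha(r)^2<L^{16}+L^8\omega(r,G(b))/r\},$$

with $\sup\emptyset=0$, and define the target

$$r^\circ=\max\{R(b),\ \bar r_G(b),\ e^{-L}\|\beta\|_\Sigma\}. \tag{6}$$

If $\beta\in V_G$, let $\mathcal C$ be the closed cone generated by $\{b-\beta:b\in V_G,\ G(b)\le G(\beta)\}$. Define the *effective dimension* $d_G$ by $\sqrt{d_G}=\mathrm E\max\{\xi'\Sigma^{1/2}v:v\in\mathcal C,\ \|v\|_\Sigma\le1\}$, and define the target

$$r^\circ=\max\{r_F(\max(d_G,L^{16})/n),\ e^{-L}\|\beta\|_\Sigma\}. \tag{7}$$

**Lemma 3 (Improvement).** With probability at least $1-e^{-2L}$, the following holds in every round and for every target (6) or (7). If the current error $R$ exceeds $(1+3\delta/4)r^\circ$, then some candidate has error at most $(1-L^{-2})R$.

Appendix C contains the proof. The main result follows by iteration.

**Theorem 1 (Oracle inequality).** Under Assumptions A and B, the estimator $\hat\beta$ uses at most $(1+2\delta)n$ observations, and with probability at least $1-e^{-L}$,

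$$R(\hat\beta)\le(1+\delta)\min_{G\in\mathcal G}\ \inf_{b\in\mathcal B_G}\ \max\{R(b),\ \bar r_G(b),\ e^{-L}\|\beta\|_\Sigma\}.$$

No constant depends on $F$, which may therefore change with $n$. The remainder always satisfies

$$\bar r_G(b)\le r_F\{(L^{16}+L^8\sqrt p)/n\},$$

and $p$ may be replaced by $d_G$ when $\beta\in V_G$ and $G(b)\le G(\beta)$. The next result shows that, for large coefficients, the benchmark itself is essentially $r_F(d_G/n)$.

**Theorem 2 (Efficiency bound).** Let Assumptions A and B hold, and let $G\in\mathcal G$ have $\beta\in V_G$. Each of the following holds with probability at least $1-e^{-L}$.

(a) $R(\hat\beta)\le(1+\delta)\max\{r_F(\max(d_G,L^{16})/n),\ e^{-L}\|\beta\|_\Sigma\}$.

(b) Suppose also that $G$ is a weighted lasso penalty, $\beta\ne0$, and $d_G\ge L^{16}$. Put $r_\beta=\min_{\beta_j\ne0}|\beta_j|/\{(\Sigma^{-1})_{jj}\}^{1/2}$. Then every $b\in\mathcal B_G$ satisfies
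$$R(b)\ge(1-2\delta)\min\{r_F((1-\delta)d_G/n),\ r_\beta\}.$$

For log-concave $F$ and no penalty, $\alpha(r)^2=p/n$ is the equation of Bean et al. (2013). Theorem 2 shows that its monotone version governs every error law, for any ratio $d_G/n$ with $d_G\ge L^{16}$, and that the bound can be reached without knowing $F$.

Let $p_0$ be the number of nonzero coefficients. For the ordinary lasso with $\Sigma=I$, we have $d_G\sim2p_0\log(p/p_0)$ as $p_0\to\infty$ and $p_0/p\to0$ (Amelunxen, Lotz, McCoy, and Tropp 2014). A pilot fit removes the logarithm.

**Corollary (Oracle accuracy).** Let $\beta\neq0$, let Assumptions A and B hold for the $\ell_1$ norm with $M=p$, and let $n_0=\lceil\delta n\rceil\ge L^{16}$. Run the procedure on a separate sample, with $n_0$ in place of $n$ and the $\ell_1$ penalty. Let $B$ be the bound that Theorem 2(a) gives for this pilot. Order the variables by decreasing absolute pilot coefficient, and let $\mathcal G$ consist of the $\ell_1$ norms on the $p$ nested models. If $\min_{\beta_j\ne0}|\beta_j|>2B/\lambda_{\min}(\Sigma)^{1/2}$, then with probability at least $1-2e^{-L}$,

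$$R(\hat\beta)\le(1+\delta)\max\{r_F(\max(p_0,L^{16})/n),\ e^{-L}\|\beta\|_\Sigma\}.$$

Appendix D proves both theorems and the corollary. On the true model, $\mathcal C$ is a half-space, so $p_0-2\le d_G\le p_0$. The errors of unpenalized fits on that model do not depend on $\beta$, so $r_\beta$ can be dropped for them in Theorem 2(b). Thus, for $p_0\ge L^{16}+2$, the corollary matches the best convex loss fitted under the true model, up to the term $e^{-L}\|\beta\|_\Sigma$ and factors $1+O(\delta)$ in error and sample size.

## 3. EXAMPLES

Taking $A$ to be a centered step function gives $\alpha(r)^2\ge J_r(u)^2/\{u(1-u)\}$ for every $u$. This bound is used in the second, third, and fourth examples.

*Finite variance.* If $F$ has variance $\sigma^2$, a linear function gives $\alpha(r)^2\ge r^2/(r^2+\sigma^2)$, with equality for normal errors. Hence $r_F(d/n)^2\le\sigma^2d/(n-d)$ for $d<n$. This is the least squares value.

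*Positive density.* If $F$ has a density $f$ that is continuous and positive at $0$, then $\alpha(r)\ge2rf_r(0)$. So $r_F(x)\le(1+o(1))\sqrt x/\{2f(0)\}$ as $x\to0$. This is the LAD value, and no moment is needed.

*Uniform errors.* For $F$ uniform on $[0,1]$ and $r\le1$, we have $f_r(0)\ge1/3$ and $P(\epsilon+rZ\le0)\le r/\sqrt{2\pi}$. Thus $\alpha(r)^2\ge r/4$, and $r_F(d/n)\le4d/n$ for $d\le n/4$. The same procedure now beats the rate $\sqrt{d/n}$.

*An atom.* If $F$ has an atom of mass $\kappa$, then $\alpha(r)^2\ge2\kappa^2/\pi$ for all $r$. Hence $r_F(d/n)=0$ whenever $d\le2\kappa^2n/\pi$, whatever the rest of $F$ may be.

*The need for a remainder.* Let $p=1$, $V_G=\mathbb R$, and $F$ be continuous. Arrange the centered $x_i$ in the order of the errors. Their partial sums form an exchangeable bridge, which takes both signs with probability $1-2/n$. In that case, a mixture $a$ of two centered step scores is orthogonal to the ordered $x_i$, so $\beta$ itself minimizes $D_a(y-Xb)$. The benchmark is then zero.

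## 4. CONCLUDING REMARKS

For Gaussian designs, and above the stated remainder, choosing the transitional point from the data costs nothing to first order. The same is true of choosing the entire convex loss together with the penalty level.

The result has four limitations:

- The proofs use normality of the design and its independence from the errors.
- The relative penalty weights come from a fixed list or an independent pilot.
- The guarantee concerns estimation error. It does not assert exact variable selection, and it makes no comparison with nonconvex losses.
- The powers of $L$ were chosen for ease of proof and are too large to give guidance at ordinary sample sizes. No numerical study has been made.

## APPENDIX A: PROOF OF LEMMA 1

Throughout the Appendixes, $C$ and the constants in $O(\cdot)$ are absolute, and $L_0$ is large relative to them. Write $u^*=\min(u,1-u)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

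*Properties of $J_r$.* Put $W=\epsilon+rZ$. Let $\mu(u)$ and $v(u)$ be the mean and variance of $Z$ given $W=q_r(u)$. Differentiating $f_r(w)=r^{-1}\mathrm E\phi((w-\epsilon)/r)$ gives

$$rf_r'/f_r=-\mathrm E(Z\mid W=w),\qquad r^2f_r''/f_r=\mathrm E(Z^2\mid W=w)-1,\qquad \partial_rf_r=rf_r''.$$

Hence $\partial_uq_r=r/J_r$ and $\partial_rq_r=\mu$, and

$$\partial_uJ_r=-\mu,\qquad \partial_u\mu=(1-v)/J_r\le1/J_r,\qquad r\,\partial_r\log J_r=v\ge0. \tag{A.1}$$

In particular, $J_r$, $\Gamma_a(r)$, and $\alpha(r)$ are nondecreasing in $r$. Since $\mathrm E(e^{Z^2/2}\mid W=q_r(u))=\{\sqrt{2\pi}J_r(u)\}^{-1}$, Jensen's inequality gives

$$\mu^2+v\le2\log(1/J_r). \tag{A.2}$$

Also $J_r(u)=\mathrm E Z\mathbf 1\{W>q_r(u)\}$. Therefore $\gamma_r(A)=\int A\mu\,du$, and

$$J_r(u)\le\phi(\Phi^{-1}(u))\le Cu^*\{\log(e/u^*)\}^{1/2}. \tag{A.3}$$

*Part (a).* Fix $\rho>0$ and $x\ge L$. Let $g_{[1]},\dots,g_{[\nu]}$ be the coordinates of $g$ in the order of $\epsilon+\rho g$. Put $j_0=\lceil\nu/2\rceil$ and $j^*=\min(j,\nu-j)$. Let $S_j=\sum_{i>j}g_{[i]}$ for $j\ge j_0$, and $S_j=-\sum_{i\le j}g_{[i]}$ for $j<j_0$. Then

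$$\sum_ja_jg_{[j]}=a_{j_0}\sum_ig_i+\sum_{j<\nu}(a_{j+1}-a_j)S_j .$$

We claim that, with probability at least $1-e^{-x}$,

$$\Big|\sum_ig_i\Big|\le C\sqrt{\nu x},\qquad |S_j-\nu J_\rho(j/\nu)|\le Cx\sqrt{j^*}\quad(1\le j<\nu). \tag{A.4}$$

The first bound is a normal tail bound, and we may likewise assume $\max_i|g_i|\le C\sqrt x$. For $j^*\le x$, the second bound then follows from (A.3).

Let $j^*>x$ and $j\ge j_0$; the case $j<j_0$ is symmetric. Put $H_j=\{i:\epsilon_i+\rho g_i>q_\rho(j/\nu)\}$. The sum $\sum_{i\in H_j}g_i$ has iid terms and mean $\nu J_\rho(j/\nu)$. Truncation at $C\sqrt x$ changes this mean by at most 1, and the truncated sum has variance at most $Cxj^*$. By Bernstein's inequality, the sum is within $Cx\sqrt{j^*}$ of its mean, and $||H_j|-j^*|\le C\sqrt{j^*x}$. The set $H_j$ and the set defining $S_j$ are nested, so the two sums differ by at most $Cx\sqrt{j^*}$. A union bound proves (A.4).

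Every score has $|a_{j_0}|\le\sqrt{2/\nu}$. Summation by parts and the Cauchy–Schwarz inequality give $\sum_j(a_{j+1}-a_j)\sqrt{j^*}\le C\sqrt L$. Thus

$$E_\rho=\sup_a\Big|\sum_ja_jg_{[j]}-\Gamma_a(\rho)\Big|$$

satisfies $P(E_\rho>Cx\sqrt L)\le e^{-x}$ for all $x\ge L$. With $k=\lceil10L\rceil$, it follows that $(\mathrm EE_\rho^k)^{1/k}\le CL^{3/2}$.

The map $\rho\mapsto D_a(\epsilon+\rho g)$ is piecewise linear with derivative $\sum_ja_jg_{[j]}$. So the difference in (a) is at most $\int_0^rE_\rho\,d\rho$. The inequalities of Minkowski and Markov finish the proof of (a).

*Part (b).* We use the theorem of Gordon (1985) in the following form. Let $H$ be a standard Gaussian matrix, and let $\zeta_1,\zeta_2$ be independent standard Gaussian vectors. Let $u_i,v_{ij},c_{ij}$ depend continuously on $(i,j)$ in a product of compact sets. Then

$$P\Big\{\min_i\max_j(u_i'Hv_{ij}+c_{ij})<0\Big\}\le2P\Big\{\min_i\max_j(\|u_i\|\zeta_1'v_{ij}+\|v_{ij}\|\zeta_2'u_i+c_{ij})\le0\Big\}. \tag{A.5}$$

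To obtain this form, add $\zeta_0\|u_i\|\|v_{ij}\|$ to the first process, with $\zeta_0$ an independent standard normal. Its covariance then exceeds that of the second by $(\|u\|\|\tilde u\|-u'\tilde u)(\|v\|\|\tilde v\|-v'\tilde v)$, which is nonnegative and vanishes for a common $i$. These are Gordon's conditions. Conditioning on $\zeta_0\le0$ gives the factor 2, as in Thrampoulidis, Oymak, and Hassibi (2015).

Write $y-Xb=\epsilon-Hh$ with $h=\Sigma^{1/2}(b-\beta)$. We apply (A.5) conditionally on $\epsilon$ and then average. First fix $G$, $t$, and $\rho$. By Gaussian concentration, the maximum of $\xi'h$ over $K(\rho,t)$ is within $Cr\sqrt L$ of $\omega(\rho,t)$, except with probability $e^{-10L}$. The same holds at radius $r$.

For (4), take $i=w$ and $j=h$. The process $w'Hh-w'\epsilon$ is compared with $\xi'h-w'(\epsilon+\|h\|g)$. Choose $h$ to maximize $\xi'h$ over $K(r,t)$. Part (a), applied conditionally on $\xi$, gives for all unit $w$

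$$w'(\epsilon+\|h\|g)\le D_{w^\uparrow}(\epsilon+\|h\|g)\le Q_{w^\uparrow}(r)+CL^{3/2}r .$$

For (5), take $i=(a,h)$ with $b\in K(\rho,t)$ and $\|h\|\ge\rho-r/n$, and let $j$ run over permutations of $a$. The comparison process, maximized over $j$, is

$$D_a(\epsilon+\|h\|g)-\xi'h\ \ge\ D_a(\epsilon+\rho g)-r\|g\|/n-\xi'h\ \ge\ Q_a(\rho)-\omega(\rho,t)-CL^{3/2}r .$$

So for fixed $G,t,\rho$, both bounds hold with error $CL^{3/2}r$, except with probability $Ce^{-10L}$.

For fixed $\rho$, the function $\omega(\rho,\cdot)$ is continuous and nondecreasing on the closed half-line where $K(\rho,\cdot)$ is nonempty, and $K(\rho,\cdot)$ is eventually constant. Hence at most $\sqrt p+2$ sets of this family bracket all the others, with consecutive widths differing by at most $r$. Use the lower bracket in (4) and the upper bracket in (5). There are at most $CMn\sqrt p\le Ce^L$ choices of $G$, $\rho$, and bracket, so a union bound proves (b). ∎

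## APPENDIX B: PROOF OF LEMMA 2

We first show that for each $\rho>0$ with $\sqrt m\,\alpha(\rho)\ge L$, some score $a\in\mathbb R^m$ has

$$\Gamma_a(\rho)\ge\sqrt m\,\alpha(\rho)-C\sqrt L. \tag{B.1}$$

Let $A$ attain $\alpha(\rho)$, and let $\bar A$ be its average over the $m$ equal cells of $(0,1)$. On each cell, $\int\mu^2\le CL/m$, because the integral is at most that of $Z^2$ over an event of probability $1/m$.

The norms of $A-\bar A$ on the cells sum to at most 4. Indeed, the two end cells contribute at most 1 each, and the others contribute at most $\{A(1-1/m)-A(1/m)\}/\sqrt m\le2$. Thus $\gamma_\rho(\bar A)\ge\alpha(\rho)-C\sqrt{L/m}$. Since $\|\bar A\|\le1$, normalizing its values gives (B.1).

A round has at most $e^{2L}$ candidates, and they are independent of the validation fold. Each $e_b$ has the form $\epsilon+R(b)g$. By Lemma 1(a), with probability at least $1-e^{-2L}$,

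$$|D_a(e_b)-Q_a(R(b))|\le L^2R(b)$$

for all rounds, candidates, and scores. Note that $T(b,\tilde b)=\sup_a\{D_a(e_b)-D_a(e_{\tilde b})\}_+$.

Suppose that $\rho=(1-L^{-3})R(b)$ exceeds both $R(\tilde b)$ and $r_F(L^{16}/n)$. Monotonicity of $Q_a$ gives $T(\tilde b,b)\le2L^2R(b)$. On the other hand, $\sqrt m\,\alpha(\rho)\ge L^6/2$, so (B.1) gives

$$T(b,\tilde b)\ge\{L^{-3}(L^6/2-C\sqrt L)-2L^2\}R(b)>T(\tilde b,b).$$

Therefore, if $b$ beats $\tilde b$, then

$$(1-L^{-3})R(b)\le\max\{R(\tilde b),r_F(L^{16}/n)\}. \tag{B.2}$$

The winner either beats the best candidate or beats a candidate that beats it. Otherwise the best candidate would have more wins (Landau 1953). Applying (B.2) at most twice proves the lemma. ∎

## APPENDIX C: PROOF OF LEMMA 3

### C.1 The Event and the Radii

If $\beta=0$, the candidate $0$ suffices. Otherwise let

$$\mathcal R=\{(1-L^{-2})^j\|\beta\|_\Sigma:0\le j\le2L^3\}.$$

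Introduce $g\sim N(0,I_{n_1})$, independent of all the data. For the first $n$ observations, use its first $n$ coordinates.

For every $r\in\mathcal R$ and $\nu\in\{n,n_1\}$, require Lemma 1(b) at radius $r$, and Lemma 1(a) at every multiple of $r/n$ in $(0,r]$. Write $(\epsilon+rg)^\uparrow_j=q_r(U_j)$, so that the $U_j$ are uniform order statistics. Require also

$$|U_j-j/\nu|\le C(\sqrt{j^*L}+L)/\nu,\qquad U_{j+l}-U_j\ge(1-C/L)\,l/\nu\quad(l\ge L^3). \tag{C.1}$$

Finally, require (C.1) for the residuals in Step 1 of each round with current error $R>0$, taking $\nu=m$ and $r=R$. Binomial tail bounds show that each instance of (C.1) fails with probability at most $e^{-10L}$. All the requirements hold together with probability at least $1-e^{-2L}$. The remaining argument is deterministic.

Fix a round and a target with $R>(1+3\delta/4)r^\circ$. If $(1-L^{-2})R\ge\|\beta\|_\Sigma$, the candidate $0$ suffices. Otherwise, let $r_2$ be the largest element of $\mathcal R$ not exceeding $(1-L^{-2})R$, and put $r=(1-L^{-2})r_2$. Then $r\in\mathcal R$, and

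$$(1-3L^{-2})R\le r<r_2<\|\beta\|_\Sigma,\qquad r>(1+\delta/2)r^\circ .$$

Let $b^\circ$ be the point $b$ in target (6), or $\beta$ for target (7). Then $R(b^\circ)\le(1-\delta/3)r$, and in particular $b^\circ\ne0$. Put $t=G(b^\circ)$. Let $\omega'$ be the right derivative of $\omega(\cdot,t)$ at $r$, and put

$$z=\max(L^8,\omega').$$

We will find a candidate with error less than $r_2$.

### C.2 Dense Blocks

Write $k^*=\min(k,N+1-k)$, and let $I_k^+$ be the union of $I_k$ and its neighbors. The length $|I_k|$ is of order $k^*/N^2$, and $|I_k|\ge N^{-2}\ge L^8/n$. On $I_k^+$ we have $u^*\le C(k^*/N)^2$. Hence (C.1) gives

$$|U_j-j/\nu|\le CL^{-3/2}|I_k|\qquad\text{for }j/\nu\in I_k^+. \tag{C.2}$$

Call $k$ *dense* if $\sup_{I_k^+}J_R\ge L^2|I_k|/10$, and write $J^{(k)}=J_R(u_k)$. By (A.3), a dense block has $k^*\ge L^{3/2}/C$. Wherever $J_\rho\ge1/n$, (A.1) and (A.2) give $|\partial_uJ_\rho|\le\sqrt{2L}$ and $0\le\rho\,\partial_\rho\log J_\rho\le2L$. Consequently, for dense $k$,

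$$J_\rho(u)=\{1+O(1/L)\}J^{(k)}\qquad(u\in I_k^+,\ r\le\rho\le R). \tag{C.3}$$

By (C.2), $\Delta_k$ is the integral of $R/J_R$ over an interval whose endpoints are within $CL^{-3/2}|I_k|$ of those of $I_k$. This has three consequences. First, $\Delta_k\ge R/n$. Second, $\Delta_k\le2R/L^2$ implies that $k$ is dense. Third, for dense $k$,

$$\Delta_k=\{1+O(1/L)\}\,r|I_k|/J^{(k)}. \tag{C.4}$$

### C.3 Existence of a Good Score Function

Let $I_k'$ be $I_k$ extended by $|I_k|/L$ at both ends. We show that there are a nondecreasing function $A$ and a number $s$ such that

$$\|A\|\le s,\qquad \sqrt n\,\gamma_r(A)\ge(1-1/L)zs,\qquad \sqrt n\,s\ge\max\{r,(1-1/L)\omega(r,t)\}, \tag{C.5}$$

$$dA(I_k)\le r\int_{I_k'}\frac{du}{J_r(u)}\qquad(2\le k\le N-1). \tag{C.6}$$

*Case 1: target (7), or target (6) with $\omega'<L^8$.* Let $\hat J$ be the least concave majorant of $J_r$, and put $\psi=-\hat J'$. Then $\psi$ is the $L^2$ projection of $\mu$ onto the nondecreasing functions (Barlow, Bartholomew, Bremner, and Brunk 1972; Feng et al. 2024, theorem 2). Thus $\|\psi\|=\alpha(r)$ and $\gamma_r(\psi)=\alpha(r)^2$.

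The function $\hat J$ is locally linear where $\hat J>J_r$. At interior contact points it is differentiable, with $\psi=\mu$. The increase of $\psi$ over an interval is therefore zero, or equals the increase of $\mu$ between the first and last contact points in that interval. By (A.1), $A=r\psi$ satisfies (C.6).

Take $s=\max\{r\alpha(r),\omega(r,t)/\sqrt n\}$. Then

$$\sqrt n\,\gamma_r(A)/s=\min\{\sqrt n\,\alpha(r),\ n\alpha(r)^2r/\omega(r,t)\}.$$

For target (6), this is at least $L^8=z$, because $r>\bar r_G(b^\circ)$. For target (7), concavity and $\omega(0,t)=0$ give $\omega'\le\omega(r,t)/r\le\sqrt{d_G}\le\sqrt n\,\alpha(r)$. The minimum is then $\sqrt n\,\alpha(r)\ge z$. In both cases $\sqrt n\,\alpha(r)\ge L^8$, so (C.5) holds.

*Case 2: target (6) with $\omega'\ge L^8$.* Use the first $n$ observations, and put $e^\circ=y-Xb^\circ$. Optimality in (1) gives $w\in\partial\ell(e^\circ)$ such that $b^\circ$ minimizes $w'(y-Xb)+\lambda G(b)$ over $V_G$.

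We have $w\ne0$. For $\lambda>0$ this follows from $b^\circ\ne0$, and for $\lambda=0$ it follows from the definition of $\mathcal B_G$. The subgradient inequality, applied to permutations of $e^\circ$, shows that $w'e^\circ=(w^\uparrow)'(e^\circ)^\uparrow$. After scaling $w$ to unit length,

$$D_{w^\uparrow}(e^\circ)=w'e^\circ=\min\{w'(y-Xb):b\in V_G,\ G(b)\le t\}. \tag{C.7}$$

Let $\rho$ be the least multiple of $r/n$ with $\rho\ge R(b^\circ)$. Then $r-\rho\ge\delta r/4$, and concavity gives $\omega(r,t)-\omega(\rho,t)\ge(r-\rho)z$. Define

$$v=\Pi\{(\epsilon+rg)^\uparrow-(e^\circ)^\uparrow\}.$$

By (C.7), (4), and Lemma 1(a),

$$\|v\|\ge D_{w^\uparrow}(\epsilon+rg)-D_{w^\uparrow}(e^\circ)\ge\omega(r,t)-2L^2r .$$

Since $\omega(r,t)\ge\delta L^8r/4$, this is at least $\max\{r,(1-1/L)\omega(r,t)\}$. For the score $a=v/\|v\|$, (5) and Lemma 1(a) give

$$\|v\|=D_a(\epsilon+rg)-D_a(e^\circ)\le(r-\rho)\Gamma_a(r)+\omega(\rho,t)+2L^2r .$$

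Together, these bounds imply $\Gamma_a(r)\ge z-16L^{5/2}\ge(1-1/L)z$. Thus $A(u)=v_{\lceil nu\rceil}$ and $s=\|v\|/\sqrt n$ satisfy (C.5).

In isotonic regression, the last input of a level set is at most its fitted value, and the first input is at least its fitted value. So each jump of $v$ is at most the corresponding increment of the input, and hence at most that of $(\epsilon+rg)^\uparrow$. Summing over $I_k$ and using (C.2) gives (C.6).

### C.4 Step 1 Finds a Comparable Score

Let $\mathcal K=\{k:\sup_{I_k}J_R\ge2L^2|I_k|\}$. On the blocks outside $\mathcal K$,

$$J_r(u)\le\kappa(u):=CL^2N^{-1}\min\{(u^*)^{1/2},\ N^{1/2}(u^*)^{3/4}\}.$$

For $k^*\ge2$, this follows from $|I_k|\le C\sqrt{u^*}/N$. For $k^*=1$, it follows from (A.3). Integration by parts gives

$$\int\kappa\,dA\le\|\kappa'\|\,\|A\|\le CL^{5/2}s/N\le CL^{13/2}s/\sqrt n .$$

Put $\eta_k=dA(I_k)$ for $k\in\mathcal K$, and $\eta_k=0$ otherwise. Since $z\ge L^8$, (C.3) and (C.5) give

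$$\sum_k\eta_kJ^{(k)}\ge(1-C/L)zs/\sqrt n. \tag{C.8}$$

In particular, $\mathcal K$ is nonempty. By (C.3), (C.4), and (C.6), we have $\eta_k\le(1+C/L)\Delta_k$, and the left side of (C.8) is at most $2r$. Therefore

$$r/\sqrt n\le s\le r\sqrt n,\qquad \omega(r,t)\le2nr. \tag{C.9}$$

We next bound $\|A_\eta\|$ by Hoeffding's identity,

$$\Big\|A-\int A\Big\|^2=\iint\min(u,\tilde u)\{1-\max(u,\tilde u)\}\,dA(u)\,dA(\tilde u).$$

The kernel is nonnegative. On a product of dense blocks it varies by a factor $1+O(1/L)$, because $k^*\ge L^{3/2}/C$. Hence $\|A_\eta\|\le(1+C/L)s$.

For $k\in\mathcal K$, (C.4) gives $\Delta_k\le R/L^2$. Since all $\Delta_k\ge R/n$, Step 1 tries some $\theta\in[R/L^2,2R/L^2]$. This threshold admits all of $\mathcal K$ and only dense blocks. By (C.9), Step 1 also tries a level $s'\in[s/(1+1/L),s]$.

For $(\theta,s')$, the vector $(1-C/L)\eta$ is feasible in (3). By (C.4), the objective at any feasible $\tilde\eta$ is $\{1+O(1/L)\}r^{-1}\sum_k\tilde\eta_kJ^{(k)}$. So the maximizer $\hat\eta$ also satisfies (C.8), with a larger $C$.

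Let $\hat A$ be $A_{\hat\eta}$ plus the constant of Step 1, so that $\|\hat A\|=s'$. It is monotone and is constant on $I_1$ and $I_N$. Hence $\hat A^2$ has total variation at most $2N^2s'^2$, and its Riemann sum on $n_1$ points is $\{1+O(1/L)\}s^2$. The resulting score is therefore

$$a_j=\{1+O(1/L)\}\hat A(j/n_1)/(s\sqrt{n_1}),$$

with a factor that does not depend on $j$. From (C.3) and (C.8),

$$\Gamma_a(r)\ge(1-C/L)z\sqrt{n_1/n}\ge(1+\delta/3)z. \tag{C.10}$$

Similarly, (C.4), (C.5), and $\hat\eta_k\le\Delta_k$ give, whenever $k$ is dense and $[j/n_1,(j+1)/n_1]\subset I_k^+$,

$$\omega(r,t)(a_{j+1}-a_j)\le(1-\delta/4)\frac{r}{n_1J^{(k)}}\le20rL^{-10}. \tag{C.11}$$

The margins in (C.10) and (C.11) are supplied by the extra $\delta n$ training observations.

### C.5 The Criterion Is Small Inside the Ball

From now on, use the training sample. Put $W=\epsilon+rg$, $e=W^\uparrow-\omega(r,t)a$, and $l_0=\lceil L^3\rceil$. We show that $e$ is nearly sorted.

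Take $l_0\le l\le2l_0$. If $a_{j+l}=a_j$, then $e_{j+l}\ge e_j$. Otherwise $[j/n_1,(j+l)/n_1]$ meets a dense block $I_k$. Both this interval and $[U_j,U_{j+l}]$ then lie in $I_k^+$. By (C.1), (C.3), and (C.11),

$$W^\uparrow_{j+l}-W^\uparrow_j\ge(1-C/L)\frac{rl}{n_1J^{(k)}}\ge\omega(r,t)(a_{j+l}-a_j).$$

Chaining such steps gives $e_{i'}\ge e_i$ whenever $i'-i\ge l_0$. For any other pair $i<i'$, (C.11) gives $e_i-e_{i'}\le20l_0rL^{-10}$.

The $n_1-j$ largest coordinates of $e$ are thus obtained from its last $n_1-j$ coordinates by at most $l_0$ exchanges. These raise the sum by at most $20l_0^2rL^{-10}\le r$. Summation by parts yields

$$D_a(e)\le a'e+r(a_{n_1}-a_1)\le D_a(W)-\omega(r,t)+2r. \tag{C.12}$$

Let $\mathcal P$ be the convex hull of the permutations of $a$. Each $w\in\mathcal P$ has $\|w\|\le1$. By (4), Lemma 1(a), and $\|W^\uparrow-e\|=\omega(r,t)$,

$$\min_{b\in K(r,t)}w'(y-Xb)\le(w^\uparrow)'W^\uparrow-\|w\|\omega(r,t)+2L^2r\le(w^\uparrow)'e+2L^2r\le D_a(e)+2L^2r .$$

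Maximize over $w\in\mathcal P$ and apply the minimax theorem. With (C.12) and Lemma 1(a), this gives

$$\min_{b\in K(r,t)}\{D_a(y-Xb)+\lambda G(b)\}\le Q_a(r)-\omega(r,t)+\lambda t+4L^2r\qquad(\lambda\ge0). \tag{C.13}$$

### C.6 The Criterion Is Larger on the Sphere

Let $\lambda^*\ge0$ be the right derivative of $\omega(r_2,\cdot)$ at $t$. Since $\|b^\circ\|_\Sigma>r_2-R(b^\circ)$, we may move $b^\circ$ toward $0$ by a $\Sigma$-distance of $r_2-R(b^\circ)$. The new point has error at most $r_2$. By Assumption B, its penalty is at most $t-e^{-L}\delta r_2/4$. Concavity therefore gives $\lambda^*\le4e^L\sqrt p/\delta\le e^{3L}$.

Let $\lambda$ be the least value in Step 2 with $\lambda\ge\lambda^*$. Then $\lambda-\lambda^*\le\lambda^*/n+e^{-4L}$.

Take $b\in V_G$ with $R(b)=r_2$, and put $t'=G(b)$. We have $|t-t'|\le2e^Lr_2$. Concavity and $\omega\ge0$ give $\lambda^*(t-t')\le\omega(r_2,t)$. Also $z\le2\sqrt n$ by (C.5), so (C.9) gives $\omega(r_2,t)\le\omega(r,t)+(r_2-r)z\le3nr_2$. Hence

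$$\omega(r_2,t')-\lambda t'\le\omega(r_2,t)-\lambda t+(\lambda-\lambda^*)(t-t')_+\le\omega(r_2,t)-\lambda t+4r_2 .$$

By (5) at radius $r_2$,

$$D_a(y-Xb)+\lambda G(b)\ge Q_a(r_2)-\omega(r_2,t)+\lambda t-5L^2r_2. \tag{C.14}$$

By (C.10) and monotonicity, $Q_a(r_2)-Q_a(r)\ge(1+\delta/3)(r_2-r)z$. By concavity, $\omega(r_2,t)-\omega(r,t)\le(r_2-r)z$. So the right side of (C.14) exceeds that of (C.13) by at least

$$(r_2-r)\delta z/3-9L^2r_2\ge(L^{11/2}/3-9L^2)r_2>0 .$$

The convex criterion (2) is thus larger everywhere on the sphere $R(b)=r_2$ than at some point inside it. It has a minimizer, and every minimizer has error less than $r_2\le(1-L^{-2})R$. ∎

## APPENDIX D: PROOFS OF THE THEOREMS AND THE COROLLARY

*Theorems 1 and 2(a).* Work on the events of Lemmas 2 and 3, and fix any target $r^\circ$. Every target is at least $r_F(L^{16}/n)$. Let $R_i$ be the error after round $i$, so that $R_0=\|\beta\|_\Sigma$.

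If $R_{i-1}>(1+3\delta/4)r^\circ$, apply both lemmas. Otherwise, apply Lemma 2 and recall that the current estimate is a candidate. In either case,

$$R_i\le\max\{(1-L^{-2}/2)R_{i-1},\ (1+\delta)r^\circ\}.$$

After $\lceil2L^3\rceil$ rounds,

$$R(\hat\beta)\le\max\{e^{-L}\|\beta\|_\Sigma,(1+\delta)r^\circ\}=(1+\delta)r^\circ .$$

The events do not depend on the target, so the bound holds for all targets at once. The targets (6) give Theorem 1, and the targets (7) give Theorem 2(a). ∎

*Theorem 2(b).* Put $r=(1-\delta)\min\{r_F((1-\delta)d_G/n),r_\beta\}$. We may assume $r>0$. Work on the event of Lemma 1(b) with $\nu=n$.

Suppose that some $b^\circ\in\mathcal B_G$ has $R(b^\circ)\le(1-\delta)r$. Every $b$ with $R(b)\le r$ has the same signs as $\beta$ on the support of $\beta$. Hence $b^\circ\ne0$, and (C.7) holds with $t=G(b^\circ)$ and some unit vector $w$.

Let $\rho$ be as in (5), so that $r-\rho\ge\delta r/2$. Combining (4), (5), and (C.7) gives

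$$\omega(r,t)-\omega(\rho,t)\le Q_{w^\uparrow}(r)-Q_{w^\uparrow}(\rho)+2L^2r\le(r-\rho)\sqrt n\,\alpha(r)+2L^2r .$$

On the ball $R(b)\le r$, the difference $G(b)-G(\beta)$ is a sublinear function of $b-\beta$, and this function is nonpositive on $\mathcal C$. Therefore

$$K(\rho,t)+\{v\in\mathcal C:\|v\|_\Sigma\le r-\rho\}\subset K(r,t),$$

which gives $\omega(r,t)-\omega(\rho,t)\ge(r-\rho)\sqrt{d_G}$. It follows that

$$\sqrt n\,\alpha(r)\ge\sqrt{d_G}-4L^{5/2}\ge\sqrt{(1-\delta)d_G}.$$

This contradicts $r<r_F((1-\delta)d_G/n)$. So every $b\in\mathcal B_G$ has $R(b)>(1-\delta)r$, which proves the claim. ∎

*Corollary.* With probability at least $1-e^{-L}$, every pilot coefficient is within $B/\lambda_{\min}(\Sigma)^{1/2}$ of the true one. The $p_0$ largest in absolute value are then exactly the nonzero coefficients, so the true model is in the list. Its penalty has $d_G\le p_0$. Apply Theorem 2(a) conditionally on the pilot sample. ∎
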